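# Impatient Search: Optimal Randomized Searching of Sorted Strings Without Metadata

Claude

*Autonomous unpublished manuscript*

## Abstract

Zip-tries and related structures search among $n$ strings in optimal time by storing longest common prefix (LCP) lengths next to the keys. We determine what this metadata is worth to a randomized search. We show that searching a plain sorted array of $n$ strings of length $k$, with repeats allowed, takes

$$\Theta\left(k+\log n+\frac{k\log\log n}{\log\left(2+\frac{k\log\log n}{\log n}\right)}\right)$$

character probes in expectation. The upper bound is a simple Las Vegas algorithm, and the lower bound holds for binary strings and bounded-error algorithms. The tight deterministic bound of Andersson, Hagerup, Håstad, and Petersson has a double logarithm in the denominator, so randomization provably helps. The optimal $O(k)$ bound is reached once $k\ge\log^{1+\delta}n$, for any fixed $\delta>0$, whereas deterministic algorithms need $k\ge 2^{(\log n)^{\Omega(1)}}$.

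Our algorithm runs on any unmodified binary search tree of logarithmic height. In the word RAM it takes $O(\ell/\alpha+\log^{1+\delta}n)$ expected time, where $\ell$ is the longest LCP between the query and a key and $\alpha$ characters fit in a word. Finally, for $k\ge2\lceil\log n\rceil$ and $r$ up to a constant fraction of $n$, we show that $r$ bits of arbitrary metadata have exactly the effect of replacing $n$ by $n/r$ in the bound above.

## 1 Introduction

Binary search among $n$ sorted strings of length $k$ makes $O(\log n)$ comparisons, and each may read $k$ characters. The standard way to avoid the product $k\log n$ is to store *metadata*. Manber and Myers [14] keep two LCP lengths for each entry of a sorted array and search in $O(k+\log n)$ time. Grossi and Italiano [10] carry this idea over to linked structures. More recently, Eppstein, Gila, Goodrich, and Kitagawa [4] introduced the *zip-trie*, which rounds the LCP lengths. It uses only $O(\log\log n+\log\log(\ell/\alpha))$ bits of metadata per node w.h.p., and it still searches in $O(\ell/\alpha+\log n)$ time. Here $\ell$ is the longest LCP between the query and a stored key, and $\alpha$ is the number of characters in a machine word.

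It is natural to ask whether LCP metadata is needed at all. For deterministic algorithms the answer is known. Following Hirschberg [11] and Kosaraju [12], Andersson, Hagerup, Håstad, and Petersson [2] proved that searching a plain sorted array takes

$$\Theta\left(k+\log n+\frac{k\log\log n}{\log\log\left(4+\frac{k\log\log n}{\log n}\right)}\right)\tag{1}$$

character probes in the worst case. Their lower bound comes from an adversary that watches the algorithm. Zip-tries are randomized, however, and (1) does not say whether a randomized structure needs its metadata. To our knowledge, no randomized algorithm better than (1), and no randomized lower bound better than $\Omega(k+\log n)$, was known.

### Our Results.

We determine the randomized complexity of this problem. Logarithms are base 2. For $n\ge4$ and $k\ge1$, let

$$F(n,k)=k+\log n+\frac{k\log\log n}{\log\left(2+\frac{k\log\log n}{\log n}\right)}.$$

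This function changes by at most a constant factor when $k$ or $\log n$ does. A *probe* reads one character of one stored string.

**Theorem 1.1.** *Let $n\ge4$ and $k\ge2$. Consider deciding whether a query occurs in a sorted array of $n$ strings of length $k$, with repeats allowed.*

1. *Over any ordered alphabet, a Las Vegas algorithm does this in $O(F(n,k))$ expected time and probes.*
2. *Over the binary alphabet, every algorithm with error probability at most $1/3$ makes $\Omega(F(n,k))$ expected probes on some input.*

Table 1 compares the two complexities. Without metadata, $O(k+\log n)$ expected probes suffice exactly when $k=O(\log n/\log\log n)$ or $k\ge\log^{1+\Omega(1)}n$.

| String length | Deterministic [2] | Randomized (this paper) |
|---|---|---|
| $k=O(\log n/\log\log n)$ | $\log n$ | $\log n$ |
| $k=\Theta(\log n)$ | $k\,\frac{\log\log n}{\log\log\log\log n}$ | $k\,\frac{\log\log n}{\log\log\log n}$ |
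| $k=\log^{c}n$, fixed $c>1$ | $k\,\frac{\log\log n}{\log\log\log n}$ | $k$ |
| $k\ge2^{(\log n)^{\Omega(1)}}$ | $k$ | $k$ |

*Table 1: Probe complexity of searching a plain sorted array. All entries are tight up to constant factors.*

The algorithm, which we call *impatient search*, rests on one rule: after the $j$-th matching character of a comparison, give up with probability $(1-\varepsilon)/j$. The search then guesses the outcome, and it backtracks if the guess is later refuted. With this rule, the chance of a wrong guess is proportional to at most the expected progress made by the same comparison.

Impatient search is LCP-aware and does not write to the structure it searches. It turns an ordinary AVL tree, red–black tree, or zip tree into a dynamic string dictionary with $O(\ell/\alpha+\log^{1+\delta}n)$ expected time per operation, for any fixed $\delta>0$ (Corollary 3.2). This matches the zip-trie when $\ell/\alpha\ge\log^{1+\delta}n$, with no LCP lengths to store or update. The same search bound holds for a suffix array without its LCP array. We also give high-probability and parallel variants.

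Finally, we find the trade-off between metadata and probes. For $k\ge2\lceil\log n\rceil$ and $r$ up to a constant fraction of $n$, a sorted array with $r$ bits of arbitrary metadata has search complexity $\Theta(F(n/r,k))$ (Theorem 5.1).

### Related Work.

The closest work is that of Andersson et al. [2]. Their algorithms also rely on partial comparisons that may be overturned later, and our hard inputs are instances of their *leftmost-all-1* problem. Franceschini and Grossi [8] achieve $O(k+\log n)$ time with no extra space by storing the strings in a special unsorted order. Our results concern strings kept in sorted order. Appendix A reviews other work and the sources of the ideas we use.

## 2 Impatient Comparisons

In this section we describe our comparison procedure and prove the one lemma about it that the search needs.

### A Review of Bookend Searching.

We treat a string as a sequence of *symbols* that can be compared in constant time. A symbol is a character or, in the word RAM, a word of $\alpha$ characters. Unless $\alpha$ appears in a bound, lengths are counted in symbols. We assume that a random integer from a given range can be drawn in constant expected time.

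Conceptually, each key ends with a terminator smaller than every character. The query $x$ ends with a marker $\bot$ or $\top$, which is smaller or larger, respectively, than everything else. Thus $x$ has a mismatch with every key, and it belongs to a unique external node, or *leaf*, of the search tree. Finding this leaf is the basic task. The leaf of $x\bot$ gives the predecessor and successor of $x$, and one more comparison decides membership. The leaves of $x\bot$ and $x\top$ enclose the keys with prefix $x$.

Our trees have height $O(\log n)$, and a sorted array is viewed as its bisection tree. The path from the root to a node can be kept in $O(1)$ words as we descend. It lets us compare two nodes in symmetric order in constant time, without reading their keys.

The search maintains two nodes $a$ and $b$, called *bookends* in [4], whose keys are known to satisfy $a\prec x\prec b$. It also maintains $p^-=\operatorname{lcp}(x,a)$ and $p^+=\operatorname{lcp}(x,b)$. Initially $a=-\infty$, $b=+\infty$, and $p^-=p^+=0$. Every key between the bookends agrees with $x$ on its first $\min(p^-,p^+)$ symbols, so a comparison can skip them [14]. Moving a bookend toward $x$ never decreases its LCP length. Hence the potential

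$$\Phi=p^-+p^+$$

never decreases, and it is at most $2\ell$.

### Our Test Procedure.

Fix an integer $t\ge2$ and let $\varepsilon=1/t$. The procedure Test, shown in Figure 1, reports on which side of $x$ a node $u$ lies, or gives up. An answer of $-$ or $+$ is always correct. We write Exact for the version that never gives up.

```
procedure Test(u)
    if u ≤ a in symmetric order then return −
    if u ≥ b in symmetric order then return +
    p ← min(p⁻, p⁺)
    for j = 1, 2, ... do
        if u[p+j] < x[p+j] then a ← u; p⁻ ← p+j−1; return −
        if u[p+j] > x[p+j] then b ← u; p⁺ ← p+j−1; return +
        with probability (1−ε)/j return ?
```

*Figure 1: An impatient comparison. Exact omits the last line.*

For $j\ge0$, define

$$q_j=\prod_{i=1}^{j}\frac{i-1+\varepsilon}{i}\qquad\text{and}\qquad C(j)=\prod_{i=1}^{j}\frac{i+\varepsilon}{i}.$$

Then $q_j$ is the probability that Test survives $j$ matches, and it decreases with $j$. Comparing the two products gives

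$$C(j)=q_j\,(1+j/\varepsilon).\tag{2}$$

For $j\ge1$ we also have $C(j)-C(j-1)=C(j-1)\,\varepsilon/j=q_j$. Therefore

$$C(j)=\sum_{i=0}^{j}q_i,\qquad\text{and}\qquad C(j)\le e^{\varepsilon(1+\ln j)}=(ej)^{\varepsilon}\ \text{ for } j\ge1.\tag{3}$$

Let $u$ be a node strictly between the bookends, and let $p=\min(p^-,p^+)$. The *lag* of $u$ is $p^--p$ if $u\prec x$, and $p^+-p$ if $u\succ x$. It counts the symbols that a comparison with $u$ must read before it can begin to increase $\Phi$.

**Lemma 2.1.** *Let $u$ have lag $g$, and let $\gamma$ be the expected increase in $\Phi$ caused by* Test$(u)$.

1. *The expected number of symbols that* Test$(u)$ *reads is at most $C(g)+\gamma/\varepsilon$.*
2. *If $g=0$, then* Test$(u)$ *gives up with probability at most $\gamma/\varepsilon$.*
3. Exact$(u)$ *reads $1+g+\Delta$ symbols, where $\Delta$ is the increase in $\Phi$ that it causes.*

*Proof.* Let $X=\operatorname{lcp}(x,u)-p$, so $X\ge g$. Reaching the mismatch takes $X+1$ reads and increases $\Phi$ by $X-g$, which proves part 3.

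Test reaches the mismatch with probability $q_X$, so $\gamma=q_X(X-g)$. Its expected number of reads is $\sum_{i=0}^{X}q_i=C(X)$. By (2),

$$C(X)=q_X(1+g/\varepsilon)+\gamma/\varepsilon\le q_g(1+g/\varepsilon)+\gamma/\varepsilon=C(g)+\gamma/\varepsilon,$$

which proves part 1. If $g=0$, the first equality says that $q_X+\gamma/\varepsilon=C(X)\ge1$. Hence $1-q_X\le\gamma/\varepsilon$. ∎

## 3 Impatient Search

In this section we search a tree using Test. We first describe one phase of the search, then bound the total cost, and then choose $t$.

**Theorem 3.1.** *Let $T$ be a binary search tree of height $h=O(\log n)$ on $n$ strings, and let $t\ge2$ be an integer. Impatient search always finds the leaf of $x$, and it uses no stored information other than the keys and child pointers. Its expected time is*

$$O\left(t\ell+h(\ell+1)^{1/t}\right)\subseteq O\left(t\ell+h^{1+2/t}\right).$$

**Corollary 3.2.** *Fix $\delta>0$. In the word RAM, AVL trees, red–black trees, and zip trees with string keys support membership, predecessor, successor, prefix search, insertion, and deletion in $O(\ell/\alpha+\log^{1+\delta}n)$ expected time. They need no metadata beyond their usual balance information. A plain suffix array and its packed text support pattern counting within the same bound.*

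Here prefix search returns the two ends of the matching range. The corollary follows by taking words as symbols and $t=\max(2,\lceil2/\delta\rceil)$. Once the leaf of $x$ is known, its path determines every key comparison that an update needs. The height of a zip tree [18] has an exponentially decaying tail beyond $O(\log n)$, so unusually tall trees do not affect the expectation.

### Phases.

The search keeps a node $v$ that is known to lie on the path to the leaf of $x$. It starts at the root and runs phases until $v$ is a leaf. At the start of a phase it sets

$$D=\max\left(1,|p^+-p^-|\right)$$

and picks an integer $s$ with $\frac12D^{1-\varepsilon}\le s\le2D^{1-\varepsilon}$. The phase tries to move $v$ down $s$ levels.

We describe and analyze a phase that starts with $p^-\le p^+$. The other case is its mirror image. Nodes preceding $x$ have lag zero, so by Lemma 2.1 we can afford to be wrong about them. The phase therefore treats an unfinished comparison as if the node followed $x$.

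The phase calls Explore$(v,+\infty,s)$, shown in Figure 2. This is a left-to-right traversal with pruning. The argument $f$ is the first node after the subtree of $u$ in symmetric order, or $+\infty$ if the subtree of $v$ contains no such node.

```
procedure Explore(u, f, i)
    if i = 0 or u is a leaf then
        if Exact(f) = + then v ← u; complete the phase
    else if Test(f) ≠ − then
        Explore(left(u),  u, i−1)
        Explore(right(u), f, i−1)
```

*Figure 2: A phase with $p^-\le p^+$. Completing the phase exits all recursive calls.*

There is one more rule. As soon as a comparison brings the increase in $\Phi$ during the phase to $D$ or more, the phase is *abandoned*. It ends with $v$ unchanged, and the new bookends are kept.

Call an invocation of Explore *direct* if the subtree of $u$ contains the leaf of $x$. Call it *stray* if that subtree lies entirely to the left of this leaf.

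**Lemma 3.3.** *Every invocation is direct or stray. A phase that is not abandoned moves $v$ along the search path of $x$, either by $s$ levels or to the leaf of $x$.*

*Proof.* A stray invocation has $f\prec x$, so it cannot complete the phase. Its recursive invocations are also stray, so it eventually returns.

A direct invocation has $f\succ x$. If $i=0$ or $u$ is a leaf, it completes the phase. Otherwise Test$(f)$ cannot return $-$, and the left child is explored. Either that invocation is direct, or it is stray and is followed by a direct invocation on the right child. By induction on $i$, a direct invocation never returns, so nothing to the right of the search path is explored. The first invocation is direct, and the lemma follows. ∎

**Lemma 3.4.** *Condition on the state at the start of a phase, and let $\Gamma$ be the expected increase in $\Phi$ during the phase. The phase takes $O(D+\Gamma/\varepsilon)$ expected time.*

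*Proof.* Whenever a comparison starts, $\Phi$ has grown by at most $D-1$ in this phase. It follows that $0\le p^+-p^-\le2D$ at that moment. Thus a stray invocation that reads any symbols compares a node of lag $0$, and a direct one compares a node of lag at most $2D$.

At most $s$ direct invocations call Test, and at most one calls Exact. Let $N$ be the number of stray invocations, and let $Y$ be the number of them in which Test gives up. A stray invocation is either the left call of a direct one, or one of the two calls of a stray one that gave up. Hence $N\le s+2Y$.

We apply Lemma 2.1 to each comparison, conditioned on the past, and sum. Part 2 gives $\mathbb E[Y]\le\Gamma/\varepsilon$. Parts 1 and 3 bound the expected number of symbols read by

$$\mathbb E[N]+s\,C(2D)+(1+2D)+\Gamma/\varepsilon .$$

By (3), $s\,C(2D)\le2D^{1-\varepsilon}(2eD)^{\varepsilon}=O(D)$. Each invocation takes constant time apart from its reads, so the total is $O(D+\Gamma/\varepsilon)$. ∎

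*Proof of Theorem 3.1.* Each phase increases $\Phi$ or moves $v$ down, so the search terminates. It is correct by Lemma 3.3. Since $\Phi\le2\ell$, the terms $\Gamma/\varepsilon$ of Lemma 3.4 contribute at most $2t\ell$ in expectation.

It remains to sum $D$ over the phases, noting that $D\le\ell+1$ always. There are three kinds of phases.

1. An abandoned phase increases $\Phi$ by at least $D$. These phases contribute at most $2\ell$.
2. A completed phase other than the last descends $s$ levels, and $D\le2sD^{\varepsilon}\le2s(\ell+1)^{\varepsilon}$. These phases contribute at most $2h(\ell+1)^{\varepsilon}$.
3. The last phase contributes at most $\ell+1$.

This proves the first bound. The second follows from the weighted AM–GM inequality, which gives $h(\ell+1)^{\varepsilon}\le h^{1/(1-\varepsilon)}+\ell+1$, and from $1/(1-\varepsilon)\le1+2\varepsilon$. ∎

### Choosing the Parameter.

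From here on we write

$$L=\log n,\qquad\lambda=\log L,\qquad y=k\lambda/L,$$

so that $F(n,k)=k+L+k\lambda/\log(2+y)$.

*Proof of Theorem 1.1, part 1.* Let $t=\max(2,\lceil4\lambda/\log(2+y)\rceil)$. Then $tk=O(F(n,k))$, and

$$L^{1+2/t}\le L\sqrt{2+y}=O\left(L+\frac{Ly}{\log(2+y)}\right)=O(F(n,k)).$$

Apply Theorem 3.1 with $\ell\le k$. The final membership check takes $O(k)$ time. ∎

### LCP-Aware, High-Probability, and Parallel Variants.

Three further bounds follow from Theorem 3.1 by short reductions, which we give in Appendix B.

**Theorem 3.5.** *Fix $\delta>0$, and let $T$ have height $O(\log n)$. With no metadata, the leaf of a query of $k$ characters can be found*

1. *in $O(F(n,1+\ell/\alpha))$ expected time, without knowing $\ell$;*
2. *in $O(\ell/\alpha+\log^{2+\delta}n)$ time w.h.p.; or*
3. *in $O(\log^{1+\delta}n)$ expected span and $O(k/\alpha+\log^{1+\delta}n)$ expected work on a CRCW PRAM with word operations.*

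## 4 A Matching Lower Bound

In this section we prove part 2 of Theorem 1.1. We picture the array as a matrix with one column per string, so that a probe reads one *cell*. Let $m=k-1$. The query is always $x=1^m0$. The main step is the following theorem.

**Theorem 4.1.** *There is an absolute constant $\kappa\ge1$ with the following property. Let $m\ge2$, let $t$ be an integer with $1\le t\le\log m$, and let $\theta=1/(20t)$. If $\log n\ge\kappa\,m^{1-\theta}\log m$, then every algorithm that decides with error at most $1/3$ whether $1^m0$ occurs in a sorted array of $n$ binary strings of length $m+1$ makes at least $tm/20$ expected probes on some array.*

In our hard arrays, the zeros form a random staircase with one step in each of the first $m$ rows. A single step is expensive to locate precisely. An algorithm may try to skip ahead by probing $d$ rows further down, but we arrange that such a probe finds a zero with probability only about $\theta/d$. It then saves about $\theta$ rows on average, whatever $d$ is. The difficulty is to fit such a staircase into few columns.

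### The Hard Distribution.

Let $M=1000m^5$ and $H=\lceil80m^{1-\theta}\rceil\le80m$. For $j=1,\dots,m$, independently choose $U_j$ uniformly from $\{1,\dots,M\}$ and a nonnegative integer $R_j$ with

$$\Pr[R_j\ge d]=\theta/d\qquad\text{for every integer }d\ge1.$$

The *priority* of row $j$ is the triple $\pi_j=(R_j-j,\;U_j,\;j)$. Triples are ordered lexicographically. The priorities are distinct, and they tend to decrease with $j$, with occasional jumps upward. Define $z_0=\emptyset$ and

$$z_j=\{\pi_j\}\cup\{\pi\in z_{j-1}:\pi>\pi_j\}.$$

In other words, $z_j$ is the set of suffix maxima of $\pi_1,\dots,\pi_j$. This is the right spine of a treap with these priorities.

We order finite sets of triples by declaring $c<c'$ if the largest element of their symmetric difference lies in $c'$. This is the order of binary numbers with one bit per triple. In this order, $z_0<z_1<\dots<z_m$. We also use the following immediate property.

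**Fact 4.2.** *If $c'\le c\le c''$, and $c'$ and $c''$ have the same elements greater than a triple $\pi$, then $c$ has exactly those elements greater than $\pi$.*

The *columns* of the array are the subsets of

$$\{-m,\dots,m-1\}\times\{1,\dots,M\}\times\{1,\dots,m\}$$

with at most $H$ elements, listed in the order above. There are at most $(2000m^7+1)^H$ columns, which is at most $n$ for a suitable $\kappa$. We fill any remaining positions at the end of the array with all-ones strings, and we answer probes to them for free.

For $0\le i\le m$, define the array $I_i$ as follows:

> Cell $(c,j)$, in column $c$ and row $j$, is $0$ if $j\le i$ and $z_{j-1}\le c<z_j$. Every other cell is $1$.

This definition makes sense whether or not the sets $z_j$ are columns. Each column has at most one zero, and the zeros move down as $c$ increases, so $I_i$ is sorted. It does not contain $x$, because row $m+1$ has no zeros. It depends only on $\pi_1,\dots,\pi_i$. The hard input is $I_m$, and the other arrays are used in the analysis.

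**Lemma 4.3.** *With probability at least $9/10$, the set $z_m$ is a column.*

*Proof.* For $\pi_i$ to lie in $z_m$, we need $R_{i+d}\le R_i+d$ for $d=1,\dots,m-i$. Given $R_i=\rho$, this has probability

$$\prod_{d=1}^{m-i}\left(1-\frac{\theta}{\rho+d+1}\right)\le\left(\frac{\rho+2}{\rho+m-i+2}\right)^{\theta}\le\frac{\sqrt{\rho+2}}{(m-i+1)^{\theta}}.$$

Moreover,

$$\mathbb E\sqrt{R_i}=\sum_{d\ge1}\left(\sqrt d-\sqrt{d-1}\right)\frac{\theta}{d}\le\theta\sum_{d\ge1}d^{-3/2}\le3\theta,$$

so $\mathbb E\sqrt{R_i+2}\le2$. Therefore

$$\mathbb E|z_m|\le2\sum_{d=1}^{m}d^{-\theta}\le4m^{1-\theta}.$$

By Markov's inequality, $|z_m|>H$ with probability at most $1/20$. The probability that some $R_j$ is at least $m$ is at most $\theta\le1/20$. If neither event occurs, then $z_m$ is a column. ∎

### Assigning Probes to Rows.

Let $\mathcal A$ be an algorithm with error at most $1/3$. We draw its coins once, independently of the priorities, and use the same coins on all the arrays $I_i$. We may assume that it never probes a cell twice.

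We define disjoint sets of cells $Q_1,\dots,Q_m$, and write $S_i=Q_1\cup\dots\cup Q_i$, with $S_0=\emptyset$:

> $Q_i$ consists of the first $t$ cells outside $S_{i-1}$ that $\mathcal A$ probes when it is run on $I_i$, or all such cells if there are fewer than $t$.

The set $Q_i$ is determined by the coins and by $\pi_1,\dots,\pi_i$. In particular, it is independent of the later priorities. This spares us from conditioning on unsuccessful probes.

Say that $\mathcal A$ is *lucky* if, for some $i$, the column of a cell of $Q_i$ contains one of $\pi_i,\dots,\pi_m$.

**Lemma 4.4.** *The probability that $\mathcal A$ is lucky is at most $1/10$.*

*Proof.* Fix $i$, the coins, and $\pi_1,\dots,\pi_{i-1}$. This fixes $S_{i-1}$, $z_{i-1}$, and all of $I_i$ except row $i$. The zeros of row $i$ form an interval starting at $z_{i-1}$. So the contents of $S_{i-1}$ in $I_i$ follow one of at most $|S_{i-1}|+1\le tm$ patterns.

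For each pattern, the first $t$ probes outside $S_{i-1}$ are chosen by a binary decision tree with fewer than $2^t$ query nodes. Thus $Q_i$ lies in a fixed set of at most $tm2^t\le m^3$ cells.

The column of each of these cells contains at most $80m$ triples. A fixed triple can equal $\pi_j$ only if its last coordinate is $j$. For $j\ge i$ this happens with probability at most $1/M$, since $U_j$ is still uniform. A union bound over $i$, the cells, and the triples gives $m\cdot m^3\cdot80m/M<1/10$. ∎

**Lemma 4.5.** *Suppose that $\mathcal A$ is not lucky. If $(c,j)\in Q_i$ with $j>i$, and this cell is $0$ in $I_m$, then $R_j\ge j-i$.*

*Proof.* Suppose that $R_j<j-i$. Then $R_j-j<-i\le R_i-i$, so $\pi_j<\pi_i$. Let $\pi$ be the largest of $\pi_i,\dots,\pi_{j-1}$. Then $\pi\in z_{j-1}$ and $\pi>\pi_j$.

The sets $z_{j-1}$ and $z_j$ have the same elements greater than $\pi_j$. Since the cell is $0$, we have $z_{j-1}\le c<z_j$. Fact 4.2 gives $\pi\in c$, so $\mathcal A$ is lucky, a contradiction. ∎

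*Proof of Theorem 4.1.* Call an index $i\in\{1,\dots,m\}$ *skipped* if $I_i$ and $I_m$ differ on a cell of $S_i$. Such a cell lies in some $Q_e$ with $e\le i$, lies in a row $j>i$, and is $0$ in $I_m$. A cell of $Q_e$ in row $j$ can be responsible only for the $j-e$ indices $e,\dots,j-1$. By Lemma 4.5, if $\mathcal A$ is not lucky then the number of skipped indices is at most

$$Z=\sum_{e=1}^{m}\ \sum_{\substack{(c,j)\in Q_e\\ e<j\le m}}(j-e)\,\mathbf 1[R_j\ge j-e].$$

For $j>e$, the variable $R_j$ is independent of $Q_e$. Each cell therefore contributes at most $\theta$ in expectation, and $\mathbb E[Z]\le\theta tm=m/20$. Hence $Z\ge m/2$ with probability at most $1/10$.

Now fix priorities for which $z_m$ is a column. It is the first all-ones column of $I_m$. Changing its last character to $0$ gives a sorted array that contains $x$. The algorithm must tell the two arrays apart, so on $I_m$ it probes column $z_m$ with probability at least $1/3$ over its coins.

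Combining this with Lemmas 4.3 and 4.4, the following all hold with probability at least $\frac9{10}\cdot\frac13-\frac1{10}-\frac1{10}=\frac1{10}$:

- $z_m$ is a column, and $\mathcal A$ probes it when run on $I_m$;
- $\mathcal A$ is not lucky;
- $Z<m/2$.

Assume that they hold, and let $i$ be an index that is not skipped. Up to and including the last probe of $Q_i$, the run on $I_i$ touches only cells of $S_i$. The arrays $I_i$ and $I_m$ agree on those cells, so the run on $I_m$ also probes every cell of $Q_i$.

We claim that $|Q_i|=t$. Otherwise the entire run on $I_i$ stays inside $S_i$, and hence so does the entire run on $I_m$. Then $S_i$ has a cell in column $z_m$. That column contains $\pi_m$, so $\mathcal A$ is lucky, a contradiction.

The sets $Q_i$ are disjoint, and more than $m/2$ indices are not skipped. So with probability at least $1/10$, the run on $I_m$ makes at least $tm/2$ probes. Its expected number of probes is at least $tm/20$, and some fixed array attains this bound. ∎

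### Completing the Bound.

We first record the standard bound $\Omega(k+\log n)$ for our fixed query.

For $\Omega(k)$, take the array $x,1^k,\dots,1^k$. Changing any of the first $k-1$ characters of its first string to $0$ changes the answer. Each of these cells is therefore probed with probability at least $1/3$.

For $\Omega(\log n)$, choose $i\in\{1,\dots,n\}$ uniformly, and take $i-1$ copies of $0^k$ followed by copies of $1^k$. Changing the last character of string $i$ changes the answer, so that cell is probed with probability at least $1/3$. For fixed coins, the first $\lfloor\log n\rfloor-3$ probes can reach at most $n/8$ different cells. More probes are thus needed with probability at least $1/3-1/8$.

*Proof of Theorem 1.1, part 2.* It remains to prove a lower bound of order $G=k\lambda/\log(2+y)$. If $y\le2\kappa$, then $G\le yL=O(L)$. If $\log(2+y)\ge\lambda/200$, then $G=O(k)$. Both cases are already covered.

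Otherwise, $\lambda>200$ and $2\kappa<y<L$. Since $k=yL/\lambda$, we get $\sqrt L\le m\le L^2$, that is, $\lambda/2\le\log m\le2\lambda$. Let

$$t=\left\lfloor\frac{\lambda}{80\log(2+y)}\right\rfloor,$$

so $2\le t\le\log m$. With $\theta=1/(20t)$, we have $m^{\theta}\ge2^{\lambda/(40t)}\ge y^2$. Consequently,

$$\kappa\,m^{1-\theta}\log m\le\frac{2\kappa k\lambda}{y^2}=\frac{2\kappa L}{y}\le L.$$

Theorem 4.1 applies and gives $tm/20=\Omega(G)$ expected probes. ∎

The repeated strings in our hard arrays are not essential when the strings are long enough to be distinct.

**Corollary 4.6.** *Let $k\ge2\lceil\log n\rceil$. Prefix search among $n$ distinct binary strings of length $k$ needs $\Omega(F(n,k))$ expected probes with error at most $1/3$. This holds for a sorted array, and for any search tree whose shape, pointers, and balance information are independent of the contents of the strings.*

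*Proof.* Use the hard arrays for length $k-\lceil\log n\rceil\ge k/2$, and append to each string its index in binary. Some key has prefix $x$ exactly when $x$ occurred in the original array. An algorithm for the array can generate such a tree from its own coins and then simulate the tree search. ∎

In particular, for $k=\Theta(\log n)$ in this range, a zip-trie stripped of its LCP lengths cannot be searched with $O(k+\log n)$ character probes by any algorithm. Replacing each bit by $\alpha$ copies of itself gives the corresponding bounds for word probes, with $\lfloor k/\alpha\rfloor$ in place of $k$.

## 5 How Much Metadata Is Needed

We now allow $r$ bits of metadata next to the sorted array. The metadata may be any function of the array and of random coins shared with the query algorithm, and reading it is free.

**Theorem 5.1.** *There is an absolute constant $\kappa'\ge4$ such that the following holds for $k\ge2\lceil\log n\rceil$ and $1\le r\le n/\kappa'$. With $r$ bits of metadata, membership in a sorted array of $n$ binary strings of length $k$, with repeats allowed, takes $\Theta(F(n/r,k))$ expected probes. The upper bound is Las Vegas, and the lower bound allows error $1/3$.*

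For strings of length $\Theta(\log n)$ in this range, $n/2^{(\log n)^{0.99}}$ bits are therefore enough for $O(k)$ probes. In contrast, $n^{0.99}$ bits are asymptotically no better than none.

The lower bound uses a special case of Drucker's threshold direct product theorem [3, Theorem 1.4], which also holds for partial functions.

**Fact 5.2.** *Suppose that every algorithm making at most $P_0$ probes computes $f$ with probability at most $2/3$ on an input drawn from $\mu$. Then an algorithm making at most $P_0d/30$ probes to $d$ independent inputs from $\mu$ is correct on at least $0.9d$ of them with probability at most*

$$\Pr\left[\mathrm{Bin}(d,2/3)\ge(0.9-1/30)d\right]\le e^{-0.08d}.$$

*Proof of Theorem 5.1.* For the upper bound, let $\beta=2\lceil\log(k+1)\rceil$. Sample $\lfloor r/\beta\rfloor$ evenly spaced strings, and store the two LCP lengths of Manber and Myers [14] for each sample. In $O(k+\log n)=O(k)$ time, we locate the query in a gap of $O(\beta n/r)$ strings. We then search the gap impatiently.

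If $\beta\le n/r$, the tree of the gap has height $O(\log(n/r))$, and the search costs $O(F(n/r,k))$. Otherwise it has height $O(\log\log k)$, and Theorem 3.1 with $t=2$ gives $O(k)$.

For the lower bound, take a scheme with at most $\tau$ expected probes. Repeat it independently a constant number of times, take the majority, and cut off long runs. This gives a scheme with $r'=O(r)$ bits, error at most $1/20$, and an integer worst-case bound of $P=O(\tau)$ probes.

Let $d=50r'$, $N=\lfloor n/d\rfloor$, and $k'=k-\lceil\log n\rceil$. Choose $\kappa'$ so that $N\ge4$. Let $f$ be the problem of deciding whether $x'=1^{k'-1}0$ occurs in a sorted array of $N$ strings of length $k'$. Let $P^*$ be the least worst-case number of probes that computes $f$ with error $1/3$. By Section 4,

$$P^*=\Omega(F(N,k'))=\Omega(F(n/r,k)).$$

By Yao's principle [19], there is a distribution $\mu$ on which every algorithm with at most $P^*-1$ probes succeeds with probability at most $2/3$.

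Given $d$ independent arrays from $\mu$, prefix the strings of the $i$-th array with the $\lceil\log n\rceil$-bit representation of $i-1$. Concatenate the arrays, and pad with all-ones strings. The result is a sorted array of $n$ strings, and one membership query on it evaluates $f$ on any chosen block.

Run all $d$ of these queries. With the correct metadata, Markov's inequality shows that at least $0.9d$ answers are correct with probability at least $1/2$. If we instead guess the metadata uniformly, we make at most $Pd$ probes and achieve this with probability at least

$$2^{-r'-1}>e^{-4r'}=e^{-0.08d}.$$

Fact 5.2 now implies $30P>P^*-1$. Both sides are integers, so $P\ge P^*/30$, and hence $\tau=\Omega(F(n/r,k))$. ∎

## 6 Future Work

Our tight bounds concern expected cost. For a high-probability bound we obtain an additive term of $\log^{2+\delta}n$, and we do not know whether it can be lowered. Our lower bound also does not cover suffix arrays, whose strings overlap and whose entries carry information about the text. It would be interesting to know whether a plain suffix array can always be searched in $O(k+\log n)$ expected time. Finally, we have not run experiments. Since impatient search works on existing trees, it could be compared directly with zip-tries on long biological sequences.

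## Appendix A. Related Prior Work

Hirschberg [11] studied the search of a sorted set of vectors and proved a lower bound of about $k+\log n$ comparisons. Kosaraju [12] gave an $O(k\sqrt{\log n}+\log n)$ upper bound, and Andersson et al. [2] closed the deterministic gap. Their algorithms maintain partially verified columns, called fences, and extend them on a carefully chosen schedule. The argument $f$ of Explore plays the role of a fence, with independent random cutoffs replacing the schedule.

With metadata, optimal search is available in arrays [14], linked structures [1, 4, 10], and external memory [6]. The permuted array of Franceschini and Grossi [8] does not contradict our lower bound, since the order of its strings carries information about their contents.

Several of our ingredients have precedents. Rechecking an earlier decision and backtracking in a search tree is the method of noisy binary search [5]. There the errors are independent with a fixed probability, while here their probability depends on the input and may be close to one. Stopping a computation at cutoffs spread over all scales is familiar from restart strategies for Las Vegas algorithms [13]. The cutoff used by Test has the Sibuya distribution [17].

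The set of priorities surviving in $z_j$ is a discrete relative of Mandelbrot's random cutout sets [15]. The step from a direct product theorem to a lower bound with metadata is the standard help-bits argument [16], and the direct product theorem is Drucker's [3]. Trade-offs between index size and probes are also known for other string queries, such as rank and select [9].

## Appendix B. Omitted Search Results

In this appendix we prove Theorem 3.5. We take words as symbols, and $\ell$ denotes the longest LCP in symbols. Replacing it by $\ell/\alpha$ gives the stated bounds.

*Proof of part 1.* Let $k_i=2^i\lceil L/\lambda\rceil$. In round $i=0,1,\dots$, search for the first $k_i$ symbols of $x$ followed by $\bot$, or for $x$ itself if it is no longer than that. Choose $t$ as in the proof of Theorem 1.1 for length $k_i$.

Compare the truncated query with the two keys adjacent to the leaf found. The larger of the two LCP lengths is $\min(\ell,k_i)$. If it is less than $k_i$, then truncation changed no comparison, and we have found the leaf of $x$.

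Round $i$ takes expected time

$$O(F(n,k_i))=O\left(k_i+\frac{L\,2^i}{i+1}\right),$$

and the two expressions are of the same order. Their sum over the rounds is dominated by the last round, which has $k_i\le\max(k_0,2\ell)$. Since $F(n,k_0)=O(L)$, the total is $O(F(n,\ell+1))$. ∎

*Proof of part 2.* Let $K=\lceil\log^{1+\delta}n\rceil$. Before round $i=0,1,\dots$, we know the range of keys that begin with the first $iK$ symbols of $x$. We narrow it with two searches, for the next $K$ symbols of $x$ followed by $\bot$ and by $\top$. These searches ignore the first $iK$ symbols of each key, and they start with the ends of the range as bookends and with $p^-=p^+=0$. Test never reads a key outside the bookends, so Theorem 3.1 applies with those keys regarded as $\pm\infty$.

With $t=\max(2,\lceil2/\delta\rceil)$, each search takes $O(K)$ expected time. We restart a search whenever it exceeds twice this bound. Each attempt then costs $O(K)$ and succeeds with probability at least $1/2$, whatever happened earlier.

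After at most $\ell/K+1$ rounds the range is empty, and its location is the leaf of $x$. By a Chernoff bound, there are $O(\ell/K+\log n)$ attempts in total w.h.p. The time is therefore $O(\ell+K\log n)=O(\ell+\log^{2+\delta}n)$ w.h.p. ∎

*Proof of part 3.* Take as a symbol a block of $B=\lceil k/(\alpha\log^{1+\delta}n)\rceil$ words. Two blocks can be compared in $O(1)$ span and $O(B)$ work, by finding the first word in which they differ [7]; see also [4, Appendix B]. The query has $O(\log^{1+\delta}n)$ such symbols, so by Theorem 3.1 the search takes $O(\log^{1+\delta}n)$ expected steps. Each step has constant span and $O(B)$ work, which gives the stated bounds. ∎
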